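# Statistical Uncertainty Analysis for Steady-State Simulation across the Stability Boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the inputs of a queueing simulation are estimated from data, the fitted or resampled system may be unstable although the real one is not. Bootstrap percentile intervals have been argued to remain conservative in this situation. We show that their coverage can be arbitrarily close to zero, even with two stations and unlimited simulation. We then construct a confidence interval for the steady-state mean number in system that is asymptotically valid uniformly over all traffic intensities, stable or not, and that requires no knowledge of the stability region. It applies to a class of monotone networks that includes generalized Jackson networks with feedback and flow lines with blocking. The key result is that the reciprocal of the mean is Lipschitz across the stability boundary and is estimated by a run of $T$ customers with error of order $T^{-1/2}$ at every load. With $m$ observations per input and any budget of larger order than $m$ customers, the interval has the optimal order of length at every stable point. It agrees with the delta-method interval whenever the mean is $o(\sqrt m)$.

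## 1. Introduction

Steady-state simulation is often used to assess congested systems, and such systems tend to operate near capacity. Their input distributions are estimated from real-world data. A confidence interval (CI) for performance must therefore allow for input uncertainty as well as simulation error.

Near capacity, the sampling error of the estimated load is comparable to the spare capacity. Some plausible input parameters then give an infinite mean. The analyst may not know which ones, since the stability region may have no formula and every run returns a finite number.

Xie, Nelson and Barton (2020) identified this problem of *unstable moments* in their study of metamodel-assisted bootstrapping. They reasoned that unstable resamples produce the largest outputs and so lengthen the percentile interval. Supported by an experiment, they concluded that the interval tends to overcover. Their asymptotic theory fixes a stable parameter, so the problem vanishes in their limit.

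This paper solves the problem for a broad class of networks. We show that the reciprocal of the steady-state mean is well behaved at all loads, and use this to build a CI whose coverage is uniform in the load. We prove that no valid procedure has a smaller order of length. A square law results: a finite upper confidence limit for a mean $\mu$ takes on the order of $\mu^2$ observations per input. We also show that the percentile interval can fail completely at this scale.

Section 2 reviews related work and Section 3 states the problem. Section 4 develops the reciprocal response surface, and Section 5 presents the CI and the lower bounds. Section 6 examines the percentile interval and Section 7 concludes. The Appendix contains the proofs.

## 2. Background

Methods for input uncertainty include the direct bootstrap (Barton and Schruben 2001), the delta method (Cheng and Holland 1997), metamodel-assisted bootstrapping (Barton, Nelson and Xie 2014) and subsampling (Lam and Qian 2022). Their guarantees concern a fixed input model near which the response is smooth. Barton and Rhodes-Leader (2023) discuss the non-normality that arises under heavy load. We know of no coverage guarantee for a simulated network that is uniform up to instability.

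A second literature concerns inference for individual queues. Schruben and Kulkarni (1982) showed that plug-in estimators for the $M/M/1$ queue can have infinite expectation. Pitts (1994) analyzed the $GI/G/1$ waiting time at a fixed stable load. Jacobovic and Kobzantsev (2026) allow an unstable $M/G/1$ queue, but estimate its service distribution rather than its performance.

A third literature treats known inputs. Whitt (1989) and Asmussen (1992) obtained the run-length scale $(1-\rho)^{-2}$ from diffusion approximations. Gamarnik and Zeevi (2006), Budhiraja and Lee (2009) and Guang, Chen and Dai (2024) gave heavy-traffic moment bounds for generalized Jackson networks. Our class of networks adapts the monotone-separable framework of Baccelli and Foss (1995, 2004), whose saturation rule determines stability. Inference also requires load-uniform bounds on initial bias and on derivatives, and a lower bound on sensitivity. We derive these from monotonicity and likelihood ratios (Glynn 1990). Our coupling seeks an ordering of two systems rather than their coalescence, an idea found in Dubins and Freedman (1966) and Kamihigashi and Stachurski (2012).

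Finally, bootstrap probabilities are known to mislead near corners of a region (Efron and Tibshirani 1998). Our procedure inverts tests over a localized parameter set, as in Berger and Boos (1994) and Hansen (1999). The need for unbounded intervals is an instance of the phenomenon of Gleser and Hwang (1987).

## 3. Problem Description

We use two examples throughout. In both, the service times at station $i$ are gamma with mean $s_i$, and $a$ is the mean interarrival time.

*Jackson network.* There are $J$ single-server first-come-first-served stations with unlimited waiting room. A customer enters at station $i$ with probability $\pi_i$, moves from $j$ to $i$ with probability $P_{ji}$, and eventually leaves. With $v=\pi+P^\top v$, the traffic intensities are $\rho_i=v_is_i/a$. The example of Xie et al. (2020) is of this type.

*Flow line.* There are $J$ single-server stations in series, and only the first has unlimited waiting room. A customer who finds the next station full blocks the current server. No general formula for the capacity is available.

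More generally, customer $k$ arrives at time $t_k$ with a mark $\xi_k$ that supplies service times and routing decisions. The gaps $A_k=t_{k+1}-t_k$ are i.i.d. gamma with mean $a$ and shape $\kappa$. The marks are i.i.d. with parameter $\vartheta$, independent of the gaps. The input parameter $x=(a,\kappa,\vartheta)$ ranges over
$$\mathcal X=(a_0,a_1)\times(\kappa_0,\kappa_1)\times\Theta\subset\mathbb R^d,$$
which is bounded, open and convex, with $a_0,\kappa_0>0$. The true value $x_c$ lies in a compact subset $\mathcal X_0$.

Offer customers $j,\dots,k$ alone to the empty network. Let $N_{[j,k]}(u)$ be the number present at time $t_k+u$, for $u\ge0$. Let the *backlog* $Z_{[j,k]}$ be the time from $t_k$ to the last departure. Define
$$Y_{[j,k]}=\int_0^{A_k}N_{[j,k]}(u)\,du,\qquad \mu_n(x)=\frac{\mathrm E\,Y_{[1,n]}}{a},\qquad \bar Y_T=\frac{\sum_{k\le T}Y_{[1,k]}}{\sum_{k\le T}A_k}.$$
Thus $\bar Y_T$ is the time-average number in system in a run of $T$ customers started empty. Under our assumptions $\mu_n(x)$ increases to the steady-state mean $\mu(x)\in(0,\infty]$. We call $x$ stable if $\mu(x)<\infty$.

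The real-world data, of size $m$ per input, give an estimator $\widehat X$ of $x_c$. We may simulate $\mathcal B$ customers in total. Our goal is a CI satisfying
$$\liminf_{m\to\infty}\ \inf_{x_c\in\mathcal X_0}\Pr\{\mu(x_c)\in\mathrm{CI}\}\ge1-\alpha. \tag{1}$$
*The infimum is taken before the limit, so the true system may be unstable or arbitrarily close to instability.*

## 4. Reciprocal Response Framework

### 4.1 Monotone Networks

We write $\|\cdot\|_p$ for the $L^p$ norm. The positive constants $c,C$ may change from line to line. They depend only on $\mathcal X$, $\mathcal X_0$, $\alpha$, the constants in the assumptions, and the order of any moment involved.

**Assumptions:**

1. The network maps marks and arrival epochs $t_1\le\dots\le t_n$ measurably to ordered departure epochs $D_1\le\dots\le D_n$, with $D_k>t_k$. The map has four properties.
   - *Monotone:* delaying arrivals makes no $D_k$ earlier.
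   - *Homogeneous:* shifting all arrivals shifts all departures equally.
   - *Causal:* the departures up to $t_{j+1}$ are those of customers $1,\dots,j$ offered alone.
   - *Separable:* if those customers have all left by $t_{j+1}$, the remaining departures are those of customers $j+1,\dots,n$ offered alone.

2. The marks have density $\exp\{\eta(\vartheta)^\top\phi(\xi)\}$ with respect to a fixed measure. The map $\eta$ has bounded continuous derivatives up to order two, and $\sup_\vartheta\mathrm E\,e^{c|\phi(\xi)|}<\infty$ for some $c>0$.

3. There is a function $\gamma(\vartheta)$, with $c\le\gamma\le a_1-1$, for which the following hold.
   - (a) If $n$ customers arrive together, the time $S_n$ to empty the network satisfies $\mathrm E S_n\ge n\gamma$.
   - (b) If they arrive $\gamma$ apart, the backlog $Z_n^\gamma$ satisfies $\|Z_n^\gamma\|_p\le C_p\sqrt n$ for every $p$.
   - (c) For all fixed arrival epochs and all $u\ge0$, $\mathrm E(Z_{[1,n]}-u)^+\le C\,\mathrm E N_{[1,n]}(u)$.

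4. The data consist of $m$ interarrival times and independent observations whose law depends only on $\vartheta$. If $x_m\to x$, then $\sqrt m(\widehat X-x_m)\Rightarrow\mathrm N(0,\Lambda(x))$ under $x_m$. Here $\Lambda$ is continuous and positive definite on the closure of $\mathcal X$.

Assumption 3 says that the network has capacity $1/\gamma$, that its backlog grows diffusively at capacity, and that clearing it takes time at most proportional to the number present. The analyst need not know $\gamma$ or the constants. The bound involving $a_1$ can be arranged by enlarging $\mathcal X$. Assumption 4 holds for the moment estimators of gamma and routing distributions.

**Proposition 1.** *Both examples satisfy Assumptions 1–3 when the means and shapes are bounded away from $0$ and $\infty$, and the probabilities of permitted routing moves are bounded away from $0$.*

### 4.2 Regularity across the Stability Boundary

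Define the slack $\delta(x)=a-\gamma(\vartheta)$ and the *reciprocal response* $\nu(x)=1/\mu(x)$, with $1/\infty=0$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold.*

*(a) $c\,\delta^+\le\nu\le C\delta^+$ on $\mathcal X$.*

*(b) At stable points, $0\le\mu-\mu_n\le C_q\,\mu\,(1+n/\mu^2)^{-q}$ for every $q$.*

*(c) $\nu$ is Lipschitz on all of $\mathcal X$. On the stable set, which is open, $\nu$ is twice continuously differentiable, with*
$$\partial\nu/\partial a\ge c,\qquad |\nabla^2\nu|\le C\mu .$$

*(d) For every $x\in\mathcal X$, stable or not, every $T$, and $0<\epsilon\le c$,*
$$\Pr\{|1/\bar Y_T-\nu(x)|>\epsilon\}\le \frac{C}{T\epsilon^2}.$$

On the reciprocal scale, then, input error is of order $m^{-1/2}$ and simulation error is at most of order $T^{-1/2}$, whatever the load. No warm-up or stability test is needed. On the original scale, (c) shows that the input variance satisfies
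$$\sigma_I^2\equiv m^{-1}\nabla\mu^\top\Lambda\nabla\mu\asymp\mu^4/m .$$

The curvature bound cannot be improved. For two heavily loaded $M/M/1$ stations in series with slacks $\delta_1,\delta_2$, the reciprocal behaves like $\delta_1\delta_2/(\delta_1+\delta_2)$. So when $\mu$ is of order $\sqrt m$, even $\nu$ is nonlinear on the scale of the sampling error. A valid procedure must allow for this.

## 5. Confidence Interval and Lower Bounds

### 5.1 CI Procedure

Choose $r_0$ so that $\Pr_x\{|\widehat X-x|>r_0/\sqrt m\}\le\alpha/2$ for all $x$ and all large $m$. This choice involves only the input families. Let $\omega$ be a slowly growing tuning parameter, and fix a cubic lattice of spacing $1/(\omega^2\sqrt m)$ before seeing the data. Set
$$n_D=\lceil4\omega^2(r_0+\omega)+2\rceil^d,\qquad T=\lfloor\mathcal B/n_D\rfloor,\qquad e=\frac1{\omega\sqrt m}+\omega\sqrt{n_D/T}.$$

1. Take as design the lattice points whose cells meet the ball of radius $2(r_0+\omega)/\sqrt m$ about $\widehat X$. There are at most $n_D$ of them. If their cells are not all inside $\mathcal X$, report $(0,\infty]$.

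2. Make one independent run of $T$ customers at each design point. Define the metamodel $\widehat\nu(x)$ to be $1/\bar Y_T$ at the lattice point nearest to $x$.

3. For each candidate $x$ within $(r_0+\omega)/\sqrt m$ of $\widehat X$:
   - (a) Set $r(x)=r_0+\min\{\omega,(\sqrt m\,\widehat\nu(x))^{1/2}\}$. Let $\Delta_x(y)=|\widehat\nu(y)-\widehat\nu(x)|$ if $|y-x|\le r(x)/\sqrt m$, and $\Delta_x(y)=\infty$ otherwise.
   - (b) Let $q(x)$ be the $1-\alpha$ quantile of $\Delta_x(X^*)$, where $X^*$ is the estimator computed from artificial data generated at $x$.
   - (c) Keep $x$ if $\Delta_x(\widehat X)\le q(x)$.

4. With the minimum and maximum taken over kept points, set $\nu_L=(\min\widehat\nu(x)-e)^+$ and $\nu_U=\max\widehat\nu(x)+e$. Report $\mathrm{CI}=[1/\nu_U,\,1/\nu_L]$.

Step 3 uses no runs of the network, so we treat its quantiles as exact. It resamples from every plausible parameter rather than only from the estimate. The radius $r(x)$ keeps the comparison local enough for no length to be lost away from the boundary.

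**Theorem 2.** *Suppose that Assumptions 1–4 hold. Let $m,\mathcal B,\omega\to\infty$ with $\omega/\sqrt m\to0$ and $e\to0$.*

*(a) Eventually $\inf_{x_c\in\mathcal X_0}\Pr\{\mu(x_c)\in\mathrm{CI}\}\ge1-\alpha-C/\omega^2$. In particular, (1) holds.*

*(b) With probability tending to one uniformly in $x_c\in\mathcal X_0$,*
$$\nu_U-\nu_L\le C\left(m^{-1/2}+\omega^{3d+1}\mathcal B^{-1/2}\right).$$

*(c) Suppose also that $\sqrt m\,e\to0$, which can be arranged whenever $\mathcal B/m\to\infty$. Along any sequence $x_c\in\mathcal X_0$ with $\mu(x_c)^2/m\to0$, the endpoints of the CI are*
$$\mu(\widehat X)\pm(1+o_P(1))\,z_{1-\alpha/2}\,\sigma_I ,$$
*and its coverage tends to $1-\alpha$.*

Validity thus holds for any growing budget. A budget of any larger order than $m$ gives length $O(m^{-1/2})$ on the reciprocal scale, however heavy the traffic. When $\mu^2\ll m$, the CI matches the delta-method interval of an analyst who knows the response surface exactly.

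### 5.2 Limits on Any Procedure

Consider any procedure that sees the data and the time averages of independent runs, and returns an interval $I$ for $\nu$. It may choose design points and run lengths sequentially, using at most $\mathcal B$ customers. Call it *honest* if its coverage is at least $1-\alpha$ on a fixed neighborhood of $\mathcal X_0$, both for the given network and for each copy whose internal clock runs faster by a factor in $[1,2]$. These copies also satisfy Assumptions 1–3. Including them expresses that the response surface must be learned by simulation.

**Theorem 3.** *Suppose that Assumptions 1–4 hold. For every $\beta>0$ there is $c>0$ such that the following hold for every honest procedure, all $m$ and $\mathcal B$, and every stable $x_c\in\mathcal X_0$.*

*(a) $\Pr\{\operatorname{length}(I)\ge c(m^{-1/2}+\mathcal B^{-1/2})\}\ge1-2\alpha-\beta$.*

*(b) If $\mu(x_c)\ge\sqrt m/c$, the upper confidence limit for $\mu$ is infinite with probability at least $1-\alpha-\beta$.*

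Part (a) matches Theorem 2(b) for each network and each stable point, apart from the arbitrarily slow factor in the budget term. Part (b) is half of the square law. Theorem 2 gives the other half: if $\sqrt m\,e\to0$ and $\mu(x_c)^2$ is at most a small constant times $m$, our upper limit is finite with probability at least $1-\alpha-o(1)$.

## 6. Coverage of the Percentile Interval

Consider the Jackson network at a point $x_0\in\mathcal X$ with $\max_i\rho_i=1$. Let $\Gamma$ be the limiting covariance matrix of $\sqrt m\,\rho_i(\widehat X)$ over the bottleneck stations, those with $\rho_i(x_0)=1$. Let $V\sim\mathrm N(0,\Gamma)$ and define $\Psi(v)=\Pr\{v+V<0\}$, where the inequality is componentwise. For $h>0$, obtain a stable true parameter $x_m$ from $x_0$ by multiplying $a$ by $1+h/\sqrt m$.

Let $X^*$ now be a bootstrap resample. We assume the usual conditional limit $\sqrt m(X^*-\widehat X)\Rightarrow\mathrm N(0,\Lambda(x_0))$ in probability, which holds for resampled moments. The percentile interval uses the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of a response $M^*$ attached to $X^*$. We ask only that unstable resamples give large responses:
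$$\Pr\{X^*\text{ is unstable},\ M^*\le L\sqrt m\}\to0\quad\text{for every }L. \tag{2}$$
This holds for the exact response $M^*=\mu(X^*)$. By Theorem 1(d), it also holds for the finite output of a run with $T/m\to\infty$.

**Theorem 4.** *Under these conditions, the coverage of the percentile interval at $x_m$ has limit superior at most*
$$\Pr\{\Psi(V-h\mathbf 1)\ge\alpha/2\}.$$
*As $h\downarrow0$, this bound tends to $\Pr\{\Psi(V)\ge\alpha/2\}$, which is at most $(2/\alpha)\Pr\{V<0\}$.*

The failure is at the lower limit. With several bottlenecks, almost every resample may overload one of them, and then the whole interval lies above the truth. The experiment of Xie et al. (2020) shows the same asymmetry: their interval $\mathrm{CI}_0$ was too high in 4.4% of trials and too low in 0.2%.

**Two parallel stations.** Route each arrival to one of two identical stations with probability $1/2$, and let all times have gamma shape $\kappa$. With $m$ observations per input,
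$$\Gamma_{11}=\Gamma_{22}=1+2/\kappa,\qquad\Gamma_{12}=-1+1/\kappa .$$
The correlation tends to $-1$ as $\kappa\to\infty$, so $\Pr\{V<0\}\to0$. *Hence there are stable two-station networks for which the limiting coverage is arbitrarily close to zero, even with the exact response surface.*

**Stations in series.** With $J$ identical exponential stations and arrival shape $\kappa$, we have $\Gamma=I+\kappa^{-1}\mathbf 1\mathbf 1^\top$. As $\kappa\to\infty$, $\Psi(V)$ converges in law to a product of $J$ independent uniform variables. The bound then tends to $1-\frac\alpha2\sum_{j<J}\{\log(2/\alpha)\}^j/j!$. Table 1 evaluates this expression.

*Table 1. Limiting upper bound on the coverage of a nominal 95% percentile interval.*

| Bottlenecks $J$ | 2 | 3 | 4 | 5 | 6 | 8 |
|---|---|---|---|---|---|---|
| Coverage bound | 88.3% | 71.3% | 50.4% | 31.1% | 16.8% | 3.5% |

## 7. Conclusions

Unstable resamples can destroy the coverage of percentile intervals. For monotone networks, working with the reciprocal of the mean and calibrating at every plausible parameter gives coverage that is uniform across the stability boundary. The length has the optimal order, and the necessary simulation budget is governed by the amount of data rather than by the load.

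Our results assume parametric inputs and one gamma arrival stream. The constants are not explicit, and the lattice design is costly when $d$ is large; we have not tuned or tested it numerically. When $\mu^2$ is of order $m$, we have determined the optimal order of length but not the optimal constant.

## References

Asmussen, S. (1992). Queueing simulation in heavy traffic. *Math. Oper. Res.* 17.

Baccelli, F., and Foss, S. (1994). Ergodicity of Jackson-type queueing networks. *Queueing Systems* 17.

Baccelli, F., and Foss, S. (1995). On the saturation rule for the stability of queues. *J. Appl. Probab.* 32.

Baccelli, F., and Foss, S. (2004). Moments and tails in monotone-separable stochastic networks. *Ann. Appl. Probab.* 14.

Barton, R. R., Nelson, B. L., and Xie, W. (2014). Quantifying input uncertainty via simulation confidence intervals. *INFORMS J. Comput.* 26.

Barton, R. R., and Rhodes-Leader, L. A. (2023). Bootstrap confidence intervals for simulation output parameters. *Proc. Winter Simulation Conf.*

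Barton, R. R., and Schruben, L. W. (2001). Resampling methods for input modeling. *Proc. Winter Simulation Conf.*

Berger, R. L., and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89.

Budhiraja, A., and Lee, C. (2009). Stationary distribution convergence for generalized Jackson networks in heavy traffic. *Math. Oper. Res.* 34.

Cheng, R. C. H., and Holland, W. (1997). Sensitivity of computer simulation experiments to errors in input data. *J. Stat. Comput. Simul.* 57.

Dubins, L. E., and Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. *Ann. Math. Statist.* 37.

Efron, B., and Tibshirani, R. (1998). The problem of regions. *Ann. Statist.* 26.

Gamarnik, D., and Zeevi, A. (2006). Validity of heavy traffic steady-state approximations in generalized Jackson networks. *Ann. Appl. Probab.* 16.

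Gleser, L. J., and Hwang, J. T. (1987). The nonexistence of $100(1-\alpha)\%$ confidence sets of finite expected diameter in errors-in-variables and related models. *Ann. Statist.* 15.

Glynn, P. W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Commun. ACM* 33.

Guang, J., Chen, X., and Dai, J. G. (2024). Uniform moment bounds for generalized Jackson networks in multi-scale heavy traffic. arXiv:2401.14647.

Hansen, B. E. (1999). The grid bootstrap and the autoregressive model. *Rev. Econ. Stat.* 81.

Harrison, J. M., and Reiman, M. I. (1981). Reflected Brownian motion on an orthant. *Ann. Probab.* 9.

Jacobovic, R., and Kobzantsev, B. (2026). Nonparametric inference from possibly unstable M/G/1 workload observations. arXiv:2607.08472.

Kamihigashi, T., and Stachurski, J. (2012). An order-theoretic mixing condition for monotone Markov chains. *Statist. Probab. Lett.* 82.

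Lam, H., and Qian, H. (2022). Subsampling to enhance efficiency in input uncertainty quantification. *Oper. Res.* 70.

Pitts, S. M. (1994). Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. *Ann. Statist.* 22.

Schruben, L., and Kulkarni, R. (1982). Some consequences of estimating parameters for the M/M/1 queue. *Oper. Res. Lett.* 1.

Whitt, W. (1989). Planning queueing simulations. *Management Sci.* 35.

Xie, W., Nelson, B. L., and Barton, R. R. (2020). Statistical uncertainty analysis for stochastic simulation. arXiv:2011.04207.

## Appendix

We first list the facts used repeatedly.

- **(F1) Maximal inequality** (Doob and Rosenthal). For a centered random walk $W_j$ and $p\ge2$, $\|\max_{j\le n}|W_j|\|_p\le C_p\sqrt n\,\|W_1\|_p$.

- **(F2) Stretching.** The Kullback–Leibler divergence from a gap to $1+\epsilon$ times a gap is $\kappa\{\log(1+\epsilon)-\epsilon/(1+\epsilon)\}\le\kappa\epsilon^2/2$. By Pinsker's inequality, stretching $n$ gaps by this factor changes their law by at most $C\epsilon\sqrt n$ in total variation.

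- **(F3) Monotonicity.** $N_{[j,k]}(u)$, $Z_{[j,k]}$ and $Y_{[j,k]}$ increase as $j$ decreases. To see this, move customer $j$ to the distant past and use separability. We denote the limits by the subscript $(-\infty,k]$. Holding $t_k$ fixed also shows that $N_{[j,k]}(u)$ is nonincreasing in $u$ and in each of $A_j,\dots,A_{k-1}$.

- **(F4) Time averages.** Let $U$ be uniform on $(0,1)$ and let $A^*$ be gamma with shape $\kappa+1$ and scale $a/\kappa$, independent of each other and of the inputs. Then $UA^*$ has density $\Pr\{A_1>u\}/a$, so $\mu_n=\mathrm E N_{[1,n]}(UA^*)$.

When $\delta>0$ we write $\ell=1/\delta$. Note that $\ell\ge1/a_1$.

### A.1 Regularity of the Reciprocal Response

We establish four lemmas and then prove Theorem 1.

**Lemma 1.** *Let $f$ be a function of $n$ consecutive inputs $(A_k,\xi_k)$, and let $\|f\|_{2,x}$ be its $L^2$ norm under $x$. If $|x'-x|\le c/\sqrt n$, then $\mathrm E_{x'}|f|\le C\|f\|_{2,x}$. Where $\|f\|_{2,x}$ is finite, $\mathrm E_xf$ is twice continuously differentiable, and its derivatives of order $i\le2$ are bounded by $Cn^{i/2}\|f\|_{2,x}$.*

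**Proof:** The pair $(A_k,\xi_k)$ has a density of the form in Assumption 2, because the gamma family does. For nearby parameters its likelihood ratio has mean one and variance at most $C|x'-x|^2$. The likelihood ratio for $n$ inputs therefore has second moment at most $(1+C/n)^n$, and Cauchy–Schwarz gives the first claim.

The exponential moment of $\phi$ justifies differentiating under the integral. The score is a centered i.i.d. sum with $L^4$ norm at most $C\sqrt n$. The Hessian of the log likelihood has $L^2$ norm at most $Cn$. Cauchy–Schwarz gives the derivative bounds. ∎

**Lemma 2.** *The function $\gamma$ is Lipschitz, and $\mu\ge c/\delta^+$. If $\delta>0$, then for all $n$ and $p$,*
$$\|Z_{[1,n]}\|_p+\|N_{[1,n]}(0)\|_p+\|Y_{[1,n]}\|_p\le C_p\min\{\sqrt n,\ell\}.$$

**Proof:** *Capacity.* Monotonicity gives $S_n\le n\gamma+Z_n^\gamma$. Apply Lemma 1 to $(S_n-n\gamma(\vartheta))^+$ and use Assumptions 3(a) and 3(b). This gives $n\gamma(\vartheta')\le n\gamma(\vartheta)+C\sqrt n$ whenever $|\vartheta'-\vartheta|\le c/\sqrt n$. Taking $n$ of order $|\vartheta'-\vartheta|^{-2}$ shows that $\gamma$ is Lipschitz.

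*Lower bound.* Since $\mathrm ES_1\ge c$ and $\|S_1\|_2\le C$, we have $\mu_1=\mathrm E\min(A_1,S_1)/a\ge c$. Moving all arrivals to $t_1$ gives $Z_{[1,n]}\ge S_n-(t_n-t_1)$. If $\delta\le n^{-1/2}$ and $n$ exceeds a constant, conditioning on the gaps and using the Berry–Esseen theorem give
$$\mathrm EZ_{[1,n]}\ge\mathrm E\big(na-\sqrt n-(t_n-t_1)\big)^+\ge c\sqrt n .$$
By (F4) and Assumption 3(c), $\mu_n\ge c(\mathrm EZ_{[1,n]}-C)$. Since $\mu\ge\mu_n\ge\mu_1$, it follows that $\mu\ge c/\delta^+$.

*Backlog.* Let $\delta>0$. Suppose customers $1,\dots,b$ follow earlier customers who have backlog $V$ at $t_0=0$. Put $G=\max\{V,\max_{k\le b}(t_k-k\gamma)\}$ and delay customer $k$ to time $G+k\gamma$. The earlier customers are then gone before the first new arrival. Hence the new backlog satisfies
$$V'\le\max\{V+X,\ M+Z_b^\gamma\},$$
where
$$X=Z_b^\gamma-(t_b-b\gamma),\qquad M=\max_{k\le b}\{(b-k)\gamma-(t_b-t_k)\}.$$
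Without earlier customers, $V'\le M+Z_b^\gamma$. As $\gamma<a$, (F1) gives $\|M\|_p\le C\sqrt b$. This proves $\|Z_{[1,n]}\|_p\le C\sqrt n$.

Next take $b=\lceil C'\ell^2\rceil$, with $C'$ so large that $\mathrm EX\le C\sqrt b-b\delta\le-\sqrt b$. We also have $\|X-\mathrm EX\|_p\le C\sqrt b$. Iterating over $R$ independent blocks gives
$$Z_{[1,Rb]}\le\max_{0\le i<R}\Big\{M_{R-i}+Z^\gamma_{b,R-i}+\sum_{j>R-i}X_j\Big\}.$$
For $y\ge1$ and $p\ge4$, (F1) and Markov's inequality yield
$$\Pr\{Z_{[1,Rb]}>y\sqrt b\}\le C\sum_{i\ge0}\frac{(1+i)^{p/2}}{(y+i)^p}\le Cy^{1-p/2}.$$
Since $p$ is arbitrary, (F3) gives $\|Z_{[1,n]}\|_p\le C\ell$ for all $n$ and $p$.

*Number in system.* Delaying the customers after $k$ shows that $D_k\le t_k+Z_{[1,k]}$. Hence
$$N_{[1,n]}(0)\le\sum_{j=0}^{n-1}\mathbf 1\{Z_{[1,n-j]}>t_n-t_{n-j}\}.$$
Let $\ell_n=\min\{\sqrt n,\ell\}$. For $j\ge1$, split according to whether $t_n-t_{n-j}<ja/2$. The $j$th event then has probability at most $e^{-cj}+C(\ell_n/j)^{2p}$. Minkowski's inequality gives
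$$\|N_{[1,n]}(0)\|_p\le1+\sum_{j\ge1}\min\{1,\ e^{-cj/p}+C(\ell_n/j)^2\}\le C\ell_n .$$
Finally, $Y_{[1,n]}\le A_nN_{[1,n]}(0)$, and the two factors are independent. ∎

The next lemma says that slightly slower arrivals absorb an initial backlog.

**Lemma 3.** *Let $N^+$ refer to the system in which $A_1,\dots,A_n$ are multiplied by $1+\epsilon$. If $Z_{(-\infty,0]}\le\epsilon(A_1+\dots+A_n)$, then*
$$N^+_{(-\infty,k]}(u)\le N_{[1,k]}(u)\quad\text{for all }k>n\text{ and }u\ge0 .$$

**Proof:** It suffices to treat a finite past. Put $t_1=0$ and $y=\epsilon t_{n+1}$. The stretched epochs satisfy $t_j^+\le t_j+y$ for $j\ge1$, with equality for $j>n$. Delay each customer $j\ge1$ to $t_j+y$. This leaves the arrival of customer $k$ unchanged and can only increase the number present afterward.

The earlier customers have left by time $y$. By separability and homogeneity, the delayed system is therefore the unstretched system started empty, shifted by $y$. ∎

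**Lemma 4.** *If $\delta>0$, then for every $q$,*
$$\|Y_{(-\infty,n]}-Y_{[1,n]}\|_2\le C_q\,\ell\,(1+n/\ell^2)^{-q}.$$

**Proof:** The difference is nonnegative and has $L^4$ norm at most $C\ell$. Since $\|\cdot\|_2\le\|\cdot\|_1^{1/3}\|\cdot\|_4^{2/3}$, it suffices to bound its mean $a(\mu-\mu_n)$. The mean depends only on the marginal laws, so we may use any coupling.

Fix an integer $R$ and let $b=\lfloor(n-1)/R\rfloor$. If $b<\ell^2$, the bound follows from Lemma 2. Otherwise set $\lambda=b/\ell^2$ and $\epsilon=\lambda^{-1/4}b^{-1/2}$.

System I has an infinite past and gaps $A'_k$. System II starts empty with customer 1 and has gaps $A_k$. They share their marks. Divide customers $1,\dots,Rb$ into $R$ blocks of size $b$. In successive blocks, couple the vector $(A'_k)$ maximally with $((1+\epsilon)A_k)$. Call a block a success if these vectors agree and $\sum A_k\ge ab/2$ over the block. After the first success, and after block $R$, set $A'_k=A_k$.

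Given the past, each block has the correct marginals, so both systems have the correct law. By (F2) and Chebyshev's inequality, each attempt fails with probability at most $C\epsilon\sqrt b+C/b\le C\lambda^{-1/4}$.

By Lemma 2, the backlog of system I at the last arrival before a given block exceeds $\epsilon ab/2=a\lambda^{1/4}\ell/2$ with probability at most $C\lambda^{-R/4}$. Thus, outside an event of probability $C\lambda^{-R/4}$, there is a success and the backlog preceding it satisfies the hypothesis of Lemma 3. That lemma and (F3) then give $Y^{\rm I}\le Y^{\rm II}$ at customer $Rb+1$. By Cauchy–Schwarz,
$$\mu-\mu_n\le\mu-\mu_{Rb+1}\le C\ell\lambda^{-R/8}.$$
Since $R$ is arbitrary, the result follows. ∎

**Proof of Theorem 1:** Parts (a) and (b) follow from Lemmas 2 and 4. In particular, $\mu\asymp\ell$ on the stable set $\{\delta>0\}$, which is open.

*Upper bounds in (c).* Fix a stable point and a neighborhood on which $\ell$ varies by at most a factor of two. Let $n_j=2^j\lceil\ell^2\rceil$, with $\ell$ evaluated at the fixed point. Then
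$$a\mu=\mathrm EY_{[1,n_0]}+\sum_{j\ge0}\mathrm E\big(Y_{[1,2n_j]}-Y_{[n_j+1,2n_j]}\big).$$
By Lemma 4, the $j$th difference has $L^2$ norm at most $C\ell4^{-j}$. By Lemma 1, the derivatives of order $i\le2$ of its mean are at most $Cn_j^{i/2}\ell4^{-j}$. The differentiated series converges uniformly, so
$$|\nabla\mu|\le C\mu^2,\qquad|\nabla^2\mu|\le C\mu^3 .$$
Hence $|\nabla\nu|\le C$ and $|\nabla^2\nu|\le C\mu$ on the stable set. By (a), $\nu$ is continuous on $\mathcal X$ and vanishes off that set. Since $\mathcal X$ is convex, $\nu$ is Lipschitz.

*Lower bound in (c).* Let $n=\lfloor\beta\ell^2\rfloor$ for a small constant $\beta$, and let $\mathcal N=N_{(-\infty,n+1]}(UA^*)$. Then $\mathrm E\mathcal N=\mu$ and $\|\mathcal N\|_2\le C\mu$.

The sum $G=A_1+\dots+A_n+A^*$ is gamma with shape $(n+1)\kappa+1$, and it is independent of the proportions of its terms. Thus $\psi(g)=\mathrm E[\mathcal N\mid G=g]$ is nonincreasing by (F3). Multiplying $a$ by $s\ge1$ stretches these variables and all earlier gaps. Displaying only the argument $a$, we obtain
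$$\mu(a)-\mu(sa)\ge\mathrm E[\psi(G)-\psi(sG)]. \tag{3}$$

We claim that $\mathrm E\psi((1+\epsilon)G)\le\mu/4$ for $\epsilon=L/\sqrt{n+1}$ and a large constant $L$. There are two cases.

- If $n\ge1$, Lemma 3 bounds the stretched version of $\mathcal N$ by
$$N_{[1,n+1]}(0)+\mathcal N\,\mathbf 1\{Z_{(-\infty,0]}>\epsilon(A_1+\dots+A_n)\}.$$
The first term has mean at most $C\sqrt{2\beta}\,\ell$, which is at most $\mu/8$ for small $\beta$.
- If $n=0$, the stretched version is at most $\mathcal N\,\mathbf 1\{Z_{(-\infty,1]}>\epsilon UA^*\}$.

In both cases $\ell\le\sqrt{(n+1)/\beta}$. By Lemma 2, the indicated event has probability tending to zero as $L\to\infty$, uniformly in $x$. Cauchy–Schwarz proves the claim.

Now set $g_\pm=\mathrm EG\cdot\exp(\pm L'/\sqrt{n+1})$ for a large constant $L'$. Then $\Pr\{(1+\epsilon)G\le g_+\}\ge1/2$, so the claim gives $\psi(g_+)\le\mu/2$. Also
$$\mu\le\psi(g_-)+\|\mathcal N\|_2\Pr\{G<g_-\}^{1/2},$$
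which gives $\psi(g_-)\ge3\mu/4$ for large $L'$.

By Stirling's formula, the density of $\log G$ is at least $c\sqrt{n+1}$ on $[\log(g_-/s),\log g_+]$ when $s$ is near one. The right side of (3) is therefore at least
$$c\sqrt{n+1}\int_{\log(g_-/s)}^{\log g_+}\{\psi(e^w)-\psi(se^w)\}\,dw\ \ge\ c\sqrt{n+1}\,(\log s)\{\psi(g_-)-\psi(g_+)\}.$$
Since $\sqrt{n+1}\ge c\mu$, letting $s\downarrow1$ gives $-\partial\mu/\partial a\ge c\mu^2$. Equivalently, $\partial\nu/\partial a\ge c$.

*Part (d).* Let $\widetilde Y=(aT)^{-1}\sum_{k\le T}Y_{[1,k]}$, and first suppose that $x$ is stable. By (b), its bias is at most $C\mu\min\{1,\mu^2/T\}\le C\mu^2/\sqrt T$. For $j<k$, the variables $Y_{[1,j]}$ and $Y_{[j+1,k]}$ are independent. Lemma 4 then gives
$$|\operatorname{Cov}(Y_{[1,j]},Y_{[1,k]})|\le C\mu^2\{1+(k-j)/\mu^2\}^{-2}.$$
Summing, $\mathrm E(\widetilde Y-\mu)^2\le C\mu^4/T$.

If $\nu\ge\epsilon$, then $|\widetilde Y-\mu|\le\epsilon\mu^2/2$ implies $|1/\widetilde Y-\nu|\le\epsilon$. This event fails with probability at most $C/(T\epsilon^2)$.

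If $\nu<\epsilon$, which includes every unstable point, increase $a$ until $\nu=\epsilon$. This is possible within $\mathcal X$ for $\epsilon\le c$, by (a) and continuity. We have
$$\widetilde Y=\frac1T\sum_{k\le T}\frac{A_k}{a}\int_0^1N_{[1,k]}(wA_k)\,dw .$$
By (F3), scaling up $a$ and all the gaps decreases $\widetilde Y$ on every sample path. The preceding case therefore gives $0\le1/\widetilde Y\le2\epsilon$ at the original point, with the same probability bound.

In either case $|1/\widetilde Y-\nu|\le2\epsilon$. Finally, $1/\bar Y_T$ equals $1/\widetilde Y$ times $\sum_{k\le T}A_k/(aT)$. This factor is within $\epsilon$ of one except with probability $C/(T\epsilon^2)$. Since $\nu\le C$, rescaling $\epsilon$ finishes the proof. ∎

### A.2 Coverage and Length

**Proof of Theorem 2:** Imagine that a run is made in advance at every lattice point of $\mathcal X$, and that the procedure reads only those it needs. The function $\widehat\nu$ is then independent of the data.

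Let $\mathcal G$ be the event that $|\widehat\nu-\nu|\le e$ throughout the ball in Step 1. The discretization error is at most $C/(\omega^2\sqrt m)$, which is eventually below $1/(\omega\sqrt m)$. Apply Theorem 1(d) with $\epsilon=\omega\sqrt{n_D/T}$ and take a union bound over the design. Given data for which the design lies in $\mathcal X$, the event $\mathcal G$ fails with probability at most $C/\omega^2$.

(a) Given $\widehat\nu$, the estimator $\widehat X$ has the law of $X^*$ generated at $x_c$. Hence $\Delta_{x_c}(\widehat X)\le q(x_c)$ with probability at least $1-\alpha$. The quantile is finite by the choice of $r_0$. So on this event $x_c$ is a candidate, the design lies in $\mathcal X$ for large $m$, and $x_c$ is kept. If $\mathcal G$ also holds, then $\nu(x_c)\in[\nu_L,\nu_U]$.

(b) The design lies in $\mathcal X$ with probability tending to one. On $\mathcal G$, the Lipschitz property and the choice of $r_0$ give $q(x)\le Cr_0/\sqrt m+2e$ for every candidate. Each kept point has $\widehat\nu(x)$ within $q(x)$ of $\widehat\nu(\widehat X)$. Thus $\nu_U-\nu_L\le C/\sqrt m+6e$. The stated bound follows because $n_D\le C\omega^{3d}$.

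(c) Let $\lambda=\sqrt m\,\nu(x_c)\to\infty$. Work on the intersection of $\mathcal G$ with $\{\sqrt m|\widehat X-x_c|\le\lambda^{1/4}\}$, whose probability tends to one. By the proof of (b), every kept point has $\sqrt m\,\widehat\nu(x)=\lambda(1+o(1))$. It therefore has $r(x)\le2\sqrt\lambda$ and lies within $3\sqrt{\lambda/m}$ of $x_c$.

On the ball of radius $5\sqrt{\lambda/m}$ about $x_c$, we have $\nu=\nu(x_c)(1+o(1))$. Hence $|\nabla^2\nu|\le C\sqrt m/\lambda$ there, and $\nabla\nu=g+O(\lambda^{-1/2})$ with $g=\nabla\nu(x_c)$. Put $\sigma^2=g^\top\Lambda(x_c)g$, which lies in $[c,C]$ by Theorem 1(c).

Uniformly over candidates within $3\sqrt{\lambda/m}$ of $x_c$, we have $r(x)\to\infty$ and
$$\sqrt m\,\Delta_x(X^*)=|g^\top\sqrt m(X^*-x)|+o_P(1).$$
Assumption 4 now gives $\sqrt m\,q(x)=z\sigma+o(1)$ uniformly, where $z=z_{1-\alpha/2}$. This bounds the range of $\widehat\nu$ over kept points. Conversely, for fixed $0<w<1$, the points $\widehat X\pm wz\sigma g/(|g|^2\sqrt m)$ are eventually kept. The endpoints on the reciprocal scale are thus
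$$\nu(\widehat X)\pm(z\sigma+o_P(1))/\sqrt m .$$
Since $\sqrt m\{\nu(\widehat X)-\nu(x_c)\}/\sigma\Rightarrow\mathrm N(0,1)$, the coverage tends to $1-\alpha$. Taking reciprocals and using $\sigma_I=\mu(x_c)^2\sigma/\sqrt m$ gives the stated endpoints. ∎

**Proof of Theorem 3:** Let $s=1+\epsilon$ with $\epsilon$ small. Theorem 1(c) gives $\nu(sa)-\nu(a)\ge c\epsilon$. We use two alternatives, each with target $\nu(sa)$.

In the first, the true mean gap is $sa$ and the network is unchanged. Only the law of the $m$ observed gaps changes. By (F2), the law of $I$ changes by at most $C\epsilon\sqrt m$ in total variation.

In the second, the true parameter is unchanged and the network's clock runs faster by the factor $s$. A time average is invariant under rescaling time. So the output of any run has the law it would have in the original network with all gaps stretched by $s$. The chain rule for Kullback–Leibler divergence bounds the total divergence by $C\epsilon^2\mathcal B$, even for sequential designs. The law of $I$ therefore changes by at most $C\epsilon\sqrt{\mathcal B}$.

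Use the first alternative if $m\le\mathcal B$ and the second otherwise. Take $\epsilon$ to be a small multiple of $\min(m,\mathcal B)^{-1/2}$, so that the change in law is at most $\beta$. Then $I$ contains both $\nu(a)$ and $\nu(sa)$ with probability at least $1-2\alpha-\beta$. This proves (a).

For (b), replace the true $a$ by $\gamma$, which makes $\nu=0$. The law of $I$ changes by at most $C\delta\sqrt m\le C\sqrt m/\mu(x_c)$. This is at most $\beta$ when the constant in (b) is small. Hence $0\in I$ with probability at least $1-\alpha-\beta$. ∎

**Proof of Theorem 4:** Write $\Pr^*$ for probability conditional on the data and on any metamodel. Coverage requires $\Pr^*\{M^*\le\mu(x_m)\}\ge\alpha/2$. By Theorem 1(a), $\mu(x_m)\le C\sqrt m/h$. Condition (2) then gives
$$\Pr{}^*\{M^*\le\mu(x_m)\}\le\Pr{}^*\{X^*\text{ is stable}\}+o_P(1).$$
In Section A.3 we show that $\gamma=\max_iv_is_i$, so stability means that all $\rho_i<1$. Over the bottleneck stations, $\sqrt m\{\rho(\widehat X)-\mathbf 1\}\Rightarrow V-h\mathbf 1$. The other stations are stable with probability tending to one.

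Each $V_i$ has positive variance, so $\Psi$ is continuous. The conditional normal limit therefore gives $\Pr^*\{X^*\text{ is stable}\}\Rightarrow\Psi(V-h\mathbf 1)$. The Portmanteau Lemma proves the first bound. The limit as $h\downarrow0$ follows from the continuity and monotonicity of $\Psi$. For the last bound, use Markov's inequality and $\mathrm E\Psi(V)=\Pr\{V+V'<0\}=\Pr\{V<0\}$, where $V'$ is an independent copy of $V$. ∎

### A.3 The Two Examples

**Proof of Proposition 1:** In the flow line, a mark consists of a customer's $J$ service times.

For the Jackson network we use the construction of Baccelli and Foss (1994). Each station has an i.i.d. list of service times and routing decisions, used in order. The mark $\xi_k$ consists of the entry station and the list entries that customer $k$ would use if customers passed through one at a time. The marks are i.i.d., and concatenating them recovers the lists.

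In both examples, take $\phi$ to consist of the entry, visit and transition counts, together with each station's sums of service times and their logarithms. The number of visits has a geometric tail, so Assumption 2 holds.

In both examples some server is working whenever the network is nonempty. The time to empty is therefore at most the remaining work. Given the history, this work has mean at most $C$ times the number present, because unused inputs are fresh and gamma distributions have bounded mean residual life. This proves Assumption 3(c).

*Jackson network: Assumption 1.* No station is ever sent more customers than the $n$ marks provide for, since the first excess would have to come from an entry outside those marks. The $r$th completion epoch at station $i$ satisfies
$$F_i(r)=\max\{F_i(r-1),B_i(r)\}+\sigma_i(r).$$
Here $\sigma_i(r)>0$ is the service time and $B_i(r)$ is the $r$th smallest epoch at which a customer is sent to $i$. We set $F_i(r)=\infty$ if the service never occurs.

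Let primes refer to delayed arrivals. If some $F'_i(r)<F_i(r)$, choose the violation with the smallest $F'_i(r)$. All completion epochs that determine it are earlier and so are not violations. The recursion then gives $F_i(r)\le F'_i(r)$, a contradiction.

This proves monotonicity. Comparison with widely spaced arrivals shows that the customers use exactly the entries in their marks. Causality and separability follow, and homogeneity is immediate.

*Jackson network: capacity.* Let $\gamma=\max_iv_is_i$. The time $S_n$ is at least the total work at a maximizing station, which proves Assumption 3(a).

For Assumption 3(b), let $t_k=k\gamma$ and let $M_i$ be the total number of visits to station $i$. Let $E_i(k)$ count entries at $i$ among the first $k$ customers. Let $R_{ji}(r)$ count moves to $i$ among the first $r$ decisions at $j$. Define $\Xi$ as one plus the largest of
$$|M_i-nv_i|,\quad\max_{k\le n}|E_i(k)-k\pi_i|,\quad\max_{r\le M_j}|R_{ji}(r)-rP_{ji}|,\quad\max_{r\le M_i}\Big|\sum_{l\le r}\sigma_i(l)-rs_i\Big| .$$
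For a centered walk with all moments, applying (F1) on the ranges $r\le2^jn$ gives $\|\sup_r|W_r|/(n+r)\|_p\le C/\sqrt n$. Together with $\|M_i\|_p\le Cn$ and Hölder's inequality, this yields $\|\Xi\|_p\le C\sqrt n$.

The next step is the usual reflection estimate of Harrison and Reiman (1981). Let $\chi_i(t)$ count completions at $i$ by time $t$, and put $H_i=\sup_{t\le n\gamma}\{v_it/\gamma-\chi_i(t)\}$. If station $i$ is empty at $t$, then
$$\chi_i(t)=E_i(\lfloor t/\gamma\rfloor)+\sum_jR_{ji}(\chi_j(t))\ge v_it/\gamma-(P^\top H)_i-C\Xi .$$
Otherwise, the same bound holds just before the start $u$ of the current busy period. During that period,
$$\chi_i(t)-\chi_i(u-)\ge(t-u)/s_i-C\Xi\ge v_i(t-u)/\gamma-C\Xi .$$
Thus $H\le P^\top H+C\Xi\mathbf 1$. The matrix $(I-P^\top)^{-1}$ is nonnegative and bounded, so $H\le C\Xi\mathbf 1$. At time $n\gamma$, at most $C\Xi$ services remain, and their total duration is at most $C\Xi$. Hence $Z_n^\gamma\le C\Xi$.

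*Flow line.* Let $b_i$ be the capacity of station $i\ge2$, including its server. The epoch at which customer $k$ leaves station $i$ satisfies
$$F_i(k)=\max\big\{\max\{F_{i-1}(k),F_i(k-1)\}+\sigma_i(k),\ F_{i+1}(k-b_{i+1})\big\},$$
where $F_0(k)=t_k$ and undefined terms are omitted. This recursion gives Assumption 1. It also gives $D_n=\max_j(t_j+S_{[j,n]})$, where $S_{[j,n]}$ is the time to clear customers $j,\dots,n$ arriving together.

Assumption 1 makes $S$ subadditive. With $b=1+\sum_{i\ge2}b_i$, customer $j+b$ cannot begin service until customer $j$ has left. So $S_{[1,n]}\ge S_{[1,j]}+S_{[j+b,n]}$, with an empty block contributing zero. Consequently the defect
$$S_{[1,j]}+S_{[j+1,n]}-S_{[1,n]}$$
lies between zero and the total work of $b$ customers. By Fekete's lemma, $\gamma=\lim\mathrm ES_n/n$ exists and $n\gamma\le\mathrm ES_n\le n\gamma+C$. This proves Assumption 3(a), and $\gamma\ge\max_is_i$.

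Repeated halving writes $S_{2^r}$ as a sum of $2^r$ independent single-customer times minus, at each level $l$, a sum of $2^{r-l}$ independent defects. By (F1), $\|S_{2^r}-2^r\gamma\|_p\le C2^{r/2}$.

Counting backward from $n$, each interval $[j,n]$ is a union of aligned dyadic blocks, at most one of each size. There are at most $n/2^r$ such blocks of size $2^r$. By subadditivity, for $p>2$,
$$\|Z_n^\gamma\|_p=\Big\|\max_j\{S_{[j,n]}-(n-j)\gamma\}\Big\|_p\le\gamma+C\sum_{2^r\le n}(n/2^r)^{1/p}\,2^{r/2}\le C\sqrt n .$$
This proves Assumption 3(b). ∎
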